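\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde O}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Gauges and Sampling over Smooth Sets\\ with Polynomial Cost in the Number of Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sampling from a density $e^{-f}$ restricted to an intersection of $m$ smooth convex sets in $\RR^n$. The sets share a known interior point and are accessed through their gauges and normal vectors. Suppose that $f$ is smooth and strongly convex, or that $f=0$ and the sets are strongly convex. We reduce this problem to $\tO(\kappa m^8)$ draws from unconstrained distributions of condition number two. Here $\kappa$ is an explicit condition number, which is dimension-free in the uniform case. Neither a warm start nor transversality of the boundaries is required. A known unconstrained sampler then gives $\tO(\kappa m^8n^{1/4})$ queries per set for $C^2$ data. For uniform sampling over well-conditioned ellipsoids, the number of matrix-vector products is polylogarithmic in $n$. The reduction extends to convex-composite potentials, possibly nonconvex, that satisfy a log-Sobolev inequality. It rests on a new central limit theorem: statistics with sufficiently small curvature under a nearly Gaussian measure are, after a slight blurring, jointly Gaussian in relative error, down to events of exponentially small probability.
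\end{abstract}

\noindent{\bf Keywords:} Projection-Free, Constrained Sampling, Smooth Sets, Minkowski Gauges, Stochastic Localization, Oracle Complexity

\section{Introduction}

We consider sampling from distributions of the form
\begin{equation}\label{eq:set-problem}
\pi(dx)\ \propto\ e^{-f(x)}\,\mathbf 1_S(x)\,dx,\qquad S=\bigcap_{i=1}^m S_i\subseteq\RR^n,
\end{equation}
where $f$ is a smooth convex function and each $S_i$ is a smooth convex set. Liu and Grimmer~\cite{LG} showed that in optimization such sets behave like smooth functions. Their squared gauges are smooth, so constrained problems become minimizations of a finite maximum and can be solved at the usual unconstrained rates. We prove a counterpart for sampling: at a fixed condition number, \eqref{eq:set-problem} reduces to $\mathrm{poly}(m,\log n)$ unconstrained, well-conditioned sampling problems. The same holds for
\begin{equation}\label{eq:composite}
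\pi(dx)\ \propto\ e^{-\Phi(h(x))}\,dx,\qquad \Phi(s)=\max_{\lambda\in\Lambda}\ip{\lambda}{s},
\end{equation}
when $h\colon\RR^n\to\RR^m$ is smooth, $\Lambda$ is compact and convex, and $\pi$ satisfies a log-Sobolev inequality.

The difficulty is that Lagrange multipliers do not remove constraints from a sampling problem. The uniform distribution on the unit ball lives in a shell of width $1/n$, whereas the Gaussian given by its Lagrangian spreads over a shell of width $1/\sqrt n$. With $m$ tight constraints this mismatch can compound, so that rejection succeeds with probability $n^{-\Omega(m)}$. A penalty stiff enough to resolve the thinner shell has condition number of order $n$. Moreover, $S$ has corners, and its boundaries may meet at arbitrarily small angles.

We measure cost in two units. A \emph{round} evaluates all the problem's functions and their gradients at one point. For~\eqref{eq:set-problem}, this means $f$ and $\nabla f$, together with one gauge value and one normal vector per set. A \emph{standard draw} is a sample from the density proportional to $e^{-V}$, where $V\colon\RR^n\to\RR$ is $1$-strongly convex and $2$-smooth. An unconstrained sampler has \emph{cost} $Q(n,\delta)\geq1$ if, given a point with $\|\nabla V\|\leq1$, it performs a standard draw within total variation $\delta$ using at most $Q(n,\delta)$ first-order queries in expectation. Oracles and arithmetic are exact, and we count only draws and rounds. The notation $\tO$ hides powers of logarithms of the problem parameters and of the inverse accuracy.

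\medskip
\noindent{\bf Our Contributions.}
\begin{enumerate}
\item {\bf Structure of Smooth Statistics.} Theorem~\ref{thm:clt} considers $m$ Lipschitz functions with curvature at most $1/\tO(m^2)$, under a measure whose potential is equally close to quadratic. After a slight blurring, their joint law matches a Gaussian in relative error. No convexity or independence of gradients is assumed. Consequently, probabilities as small as $n^{-m}$ can be estimated within a constant factor from a sample mean and covariance.

\item {\bf A Reduction for~\eqref{eq:composite}.} Under a log-Sobolev inequality, Theorem~\ref{thm:main} samples from~\eqref{eq:composite} with $\tO(\kappa m^8)$ standard draws and rounds, from a cold start. The functions $h_i$ need not be convex.

\item {\bf Projection-Free Sampling for~\eqref{eq:set-problem}.} Theorem~\ref{thm:sets} gives the same bound for smooth sets with a known common interior point, when $f$ is strongly convex, or when $f=0$ and the sets are strongly convex. In the latter case $\kappa$ is the ratio that governs the linear rate in~\cite{LG}. This yields $\tO(\kappa m^8n^{1/4})$ rounds for $C^2$ data, and $\tO(\kappa m^8)$ rounds for uniform sampling over ellipsoids.
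\end{enumerate}
Unconstrained sampling is a special case, so the reduction loses only logarithms in $n$. We do not claim that the powers of $\kappa$ and $m$ are optimal. Our bounds improve on the general-purpose ones below when $\kappa$ and $m$ are at most small powers of $n$.

\medskip
\noindent{\bf Outline.} After a review of related work, Section~\ref{sec:prelim} collects the facts we use. Section~\ref{sec:structure} proves the central limit theorem and Section~\ref{sec:methods} builds the sampler from it. Section~\ref{sec:sets} treats constraint sets.

\subsection{Related Works}

\noindent{\bf Gauges and Composite Optimization.}
The smoothness and strong convexity of squared gauges, and the passage from sets to a finite maximum, are from~\cite{LG}. For general convex-composite objectives, prox-linear methods recover the iteration counts of smooth optimization~\cite{DP}. Theorem~\ref{thm:main} plays the corresponding role for sampling.

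\medskip
\noindent{\bf Constrained and Nonsmooth Sampling.}
A convex body containing a unit ball can be sampled from a warm start with $\tO(n^2\|\Cov\pi\|)$ membership queries~\cite{KVZ}; see~\cite{KV} for cold starts. Lipschitz terms in a strongly convex potential can be handled at a cost quadratic in their Lipschitz constant~\cite{GLL,FYC}. These results need no curvature, and membership is a weaker oracle than ours, but the bounds are of order $n$ even for bodies close to a ball. A billiard walk~\cite{GP} needs about $\sqrt n$ reflections to travel a unit distance in the unit ball. Liu and Chewi~\cite{LC} obtain $\sqrt n$ dependence for a smooth potential plus a nonsmooth term, given an oracle that samples Gaussians weighted by the nonsmooth term. Primal-dual Langevin methods~\cite{CKK} use multipliers to impose constraints in expectation. We know of no published bound below $\sqrt n$ for intersections of general smooth sets.

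\medskip
\noindent{\bf Unconstrained Sampling.}
The cost of high-accuracy sampling has fallen from $n^{1/2}$~\cite{FYC} to $n^{1/3}$~\cite{CCRZ} and below. We use~\cite[Theorem 1.3]{CCLZ}, which gives
\begin{equation}\label{eq:Q}
Q(n,\delta)=O\big(n^{1/4}\log^7(n/\delta)\big)\qquad\text{for $C^2$ potentials and $\delta<1/4$.}
\end{equation}
A subpolynomial bound at accuracy $1/10$ is proved in~\cite{OAI}; see also~\cite{Guo}. Our reduction needs more accurate draws, so we do not invoke that bound. Any sampler of cost $(n/\delta)^{o(1)}$ can be substituted for~\eqref{eq:Q}.

\medskip
\noindent{\bf Techniques.}
Our outer loop is the proximal sampler~\cite{LST,CCSW}. The inner loop follows Eldan's stochastic localization~\cite{Eldan,EM}. Small Hessians are known to force Gaussian fluctuations through Chatterjee's second-order Poincar\'e inequality~\cite{Chatterjee}, and martingale embeddings were used for central limit theorems in~\cite{EMZ}. Theorem~\ref{thm:clt} differs in controlling relative error on rare events. Local limit theorems have been used to sample discrete models under a size constraint~\cite{JPSS}. The conversion of rough probability estimates into accurate samples goes back to~\cite{SJ}. We carry it out with a particle system~\cite{DM} followed by rejection, in the spirit of~\cite{DDR}. Our search for multipliers uses accuracy certificates~\cite{NOR}.

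\section{Preliminaries on Smooth Sets and Nearly Gaussian Measures}\label{sec:prelim}

Throughout, $\|\cdot\|$ is the Euclidean norm, $Z$ is a fresh standard Gaussian vector, and $C$ is a universal constant that may change between occurrences. A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz; convexity is not implied. Closeness of laws is measured in total variation, and $\epsilon,\delta\in(0,1/4)$.

\medskip
\noindent{\bf Smooth and Strongly Convex Sets.}
Let $S$ be compact and convex. It is \emph{$\beta$-smooth} if $B(x-\zeta/\beta,1/\beta)\subseteq S$ for every boundary point $x$ and unit outer normal $\zeta$ at $x$. It is \emph{$\alpha$-strongly convex} if every such pair has $S\subseteq B(x-\zeta/\alpha,1/\alpha)$, with $\alpha=0$ imposing no condition. Its gauge is $\gamma_S(x)=\inf\{t>0\mid x\in tS\}$.

\begin{proposition}[Liu and Grimmer {\cite[Section 3]{LG}}]\label{prop:LG}
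Let $S$ be $\beta$-smooth and $\alpha$-strongly convex, with $B(0,R)\subseteq S\subseteq B(0,D)$. Then $\frac12\gamma_S^2$ is $L_\gamma$-smooth and $\mu_\gamma$-strongly convex, where
\begin{equation}\label{eq:gauge-constants}
L_\gamma=\frac{R+\beta D^2}{R^3},\qquad \mu_\gamma=\frac{\alpha}{D+\alpha D^2}.
\end{equation}
Its gradient at $x\neq0$ is $\gamma_S(x)\zeta/\ip{\zeta}{\bar x}$, where $\zeta$ is the normal at $\bar x=x/\gamma_S(x)$.
\end{proposition}

\noindent{\bf Concentration.}
A law $\nu$ satisfies $\mathrm{LSI}(\mu)$ if $\mathrm{Ent}_\nu(u^2)\leq\frac2\mu\EE_\nu\|\nabla u\|^2$ for all smooth $u$. This holds when $\nu\propto e^{-V}$ and $V$ is $\mu$-strongly convex. For every $1$-Lipschitz $u$, with $\bar u=u-\EE_\nu u$, it implies~\cite{BGL}
\begin{equation}\label{eq:conc}
\EE_\nu e^{t\bar u}\leq e^{t^2/2\mu},\qquad
\|\bar u\|_{L^q}\leq C\sqrt{q/\mu},\qquad
|\EE_{\nu'}\bar u|\leq\sqrt{2\KL(\nu'\|\nu)/\mu}
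\end{equation}
for all $t\in\RR$, $q\geq2$ and laws $\nu'$. In the strongly convex case, the minimizer $x^*$ of $V$ also satisfies
\begin{equation}\label{eq:mode}
\EE_\nu\|X-x^*\|^2\leq n/\mu,\qquad \|x^*-y\|\leq\|v\|/\mu\quad\text{for all }v\in\partial V(y).
\end{equation}
We also use Rio's inequality~\cite{Rio}: if $q\geq2$ and $\EE[\xi'\mid\xi]=0$, then
\begin{equation}\label{eq:rio}
\|\xi+\xi'\|_{L^q}^2\leq\|\xi\|_{L^q}^2+(q-1)\|\xi'\|_{L^q}^2 .
\end{equation}

\noindent{\bf Localization.}
Fix a $c$-smooth function $W$ with $c\leq1/3$. For $p\geq1$ and $y\in\RR^n$, define
\[
\nu_{p,y}(dx)\ \propto\ \exp\big(-W(x)-\tfrac p2\|x-y\|^2\big)\,dx .
\]
This potential is $\frac{2p}3$-strongly convex and $\frac{4p}3$-smooth. After rescaling, a sample from $\nu_{p,y}$ is therefore one standard draw. We apply~\eqref{eq:conc} and~\eqref{eq:mode} to it with $\mu=p/2$.

Take $X\sim\nu_{p_0,y_0}$ and an independent Brownian motion $B'$. For $p\geq p_0$, set
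\[
Y_p=\big(p_0y_0+(p-p_0)X+B'_{p-p_0}\big)/p .
\]
By Bayes' rule, the law of $X$ given this path up to time $p$ is $\nu_{p,Y_p}$. Hence $Y_p$ is a Markov process, and its transition from $p$ to $p'>p$ can be simulated with one standard draw:
\begin{equation}\label{eq:transition}
X'\sim\nu_{p,Y_p},\qquad Y_{p'}=Y_p+\Big(1-\frac p{p'}\Big)(X'-Y_p)+\frac{\sqrt{p'-p}}{p'}Z .
\end{equation}
Write $\EE_p$ and $\Cov_p$ for moments under $\nu_{p,Y_p}$. There is a Brownian motion $B$, adapted to the path, such that every $\varphi$ of polynomial growth satisfies~\cite{Eldan,EM}
\begin{equation}\label{eq:filter}
d\,\EE_p\varphi=\ip{\Cov_p(\varphi(X),X)}{dB_p}.
\end{equation}

\section{The Structure of Smooth Statistics}\label{sec:structure}

In this section we study $g=(g_1,\dots,g_m)$ under the measures $\nu_{p,y}$. Our standing assumption is
\begin{equation}\label{eq:A}
\begin{cases}
W,g_1,\dots,g_m\text{ are $c$-smooth, and each $g_i$ is $\rho$-Lipschitz with }\rho\geq1,\\
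\ell\geq20\log(2m\rho),\qquad K=m\ell,\qquad c\leq K^{-2}.
\end{cases}
\end{equation}
Given $\psi\colon\RR^m\to[e^{-K},1]$, denote its Gaussian average by $\Psi(M,A)=\EE\,\psi(M+A^{1/2}Z)$. The following theorem is proved in Section~\ref{pf:clt}.

\begin{theorem}\label{thm:clt}
Assume~\eqref{eq:A}. Let $X\sim\nu_{p_0,y_0}$ for any $p_0\geq1$ and $y_0\in\RR^n$, and let $F=g(X)+Z/\sqrt\ell$ have mean $M$ and covariance $A$. Then every measurable $\psi\colon\RR^m\to[e^{-K},1]$ satisfies
\[
\big|\log\EE\,\psi(F)-\log\Psi(M,A)\big|\leq CcK^2 .
\]
\end{theorem}

The $g_i$ may fluctuate on a scale as large as $\rho$, yet the theorem resolves their law at unit scale and depends on $\rho$ only logarithmically. For example, take $W=0$ and $g_1(x)=cs^2\sum_j\cos(x_j/s)$ with $s=n^{-1/5}$. Its standard deviation is of order $cn^{1/10}$, while its gradient typically has norm of order $cn^{3/10}$. Its linearization at a typical point thus gives the wrong scale of fluctuations, but the theorem still applies.

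It follows that rare events can be measured without being observed. Define
\[
r(p,y)=\EE_{\nu_{p,y}}\psi(g(X)).
\]
Call $\psi\colon\RR^m\to[e^{-K},1]$ \emph{regular} if $|\log\psi(s)-\log\psi(s')|\leq2\|s-s'\|_\infty$ for all $s,s'$.

\begin{corollary}\label{cor:estimate}
Assume~\eqref{eq:A} and let $\psi$ be regular. For any $p\geq1$ and $y$, the values of $g$ at $O(K^4\log(1/\delta))$ samples from $\nu_{p,y}$ yield a randomized estimate $\hat r$ such that $\hat r/r(p,y)\in[1/C_0,C_0]$ with probability at least $1-\delta$. The constant $C_0$ is universal.
\end{corollary}

\subsection{Proofs of the Structural Results}

For $A\succ0$ and a tensor $\cT$ of order $j$ on $\RR^m$, let
\[
|\cT|_A=\sup\{|\cT(a_1,\dots,a_j)| \;:\; a_i^TAa_i\leq1\text{ for all }i\}.
\]
The first lemma bounds the derivatives of $\Psi$ in $M$. The second is where smoothness enters.

\begin{lemma}\label{lem:derivatives}
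For $1\leq j\leq4$, we have $|\ip{\nabla_M^j\Psi(M,A)}{\cT}|\leq CK^{j/2}\,|\cT|_A\,\Psi(M,A)$.
\end{lemma}
\begin{proof}
By an affine change of variables, assume $M=0$ and $A=I$. Let $Z'$ be an independent copy of $Z$. Since $e^{\ip{v}{z}-\|v\|^2/2}=\EE e^{\ip{v}{z+\mathrm iZ'}}$, differentiating the Gaussian density gives
\[
\nabla_M^j\Psi=\EE\big[\psi(Z)(Z+\mathrm iZ')^{\otimes j}\big].
\]
The pairing is therefore at most $|\cT|_I\,\EE[\psi(Z)\omega^j]$, where $\omega=\|Z\|+\|Z'\|$. Since $K\geq m$, we have $\PP(\omega>C\sqrt K)\leq e^{-2K}$. By Cauchy--Schwarz, this event contributes at most $CK^{j/2}e^{-K}\leq CK^{j/2}\Psi$ to the expectation. Its complement also contributes at most $CK^{j/2}\Psi$.
\end{proof}

\begin{lemma}\label{lem:third}
Assume~\eqref{eq:A} and let $X\sim\nu_{p,y}$. If $u=\ip ag$ has $\|a\|_1\leq\sqrt K$ and $\Var u(X)\leq1$, then
\[
\big\|\EE[\bar u(X)^2(X-\EE X)]\big\|\leq Cc\sqrt K\,p^{-3/2}.
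\]
\end{lemma}
\begin{proof}
Let $V$ be the potential of $\nu_{p,y}$. Since $\EE\nabla V=0$,
\[
p(X-\EE X)=\nabla V(X)-\big(\nabla W(X)-\EE\nabla W\big).
\]
Multiply by $\bar u^2$ and integrate the first term by parts. For any unit vector $v$, this gives
\[
p\,\EE[\bar u^2\ip v{X-\EE X}]=2\Cov(u,\partial_vu)-\EE\big[\bar u^2(\partial_vW-\EE\partial_vW)\big].
\]
The function $\partial_vu$ is $c\sqrt K$-Lipschitz, so by~\eqref{eq:conc} the first term has size at most $Cc\sqrt{K/p}$. The function $\partial_vW$ is $c$-Lipschitz, so by H\"older's inequality and~\eqref{eq:conc} the second has size at most $Cc\sqrt{K/p}\,\|\bar u^2\|_{L^{K/(K-1)}}$. Finally, $u$ is $\rho\sqrt K$-Lipschitz and $\rho\leq e^{K/20}$, so interpolation gives
\[
\|\bar u^2\|_{L^{K/(K-1)}}\leq\|\bar u^2\|_{L^1}^{1-2/K}\|\bar u^2\|_{L^2}^{2/K}\leq(C\rho^2K)^{2/K}\leq C .\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:clt}}\label{pf:clt}
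Run the localization from $(p_0,y_0)$, and set $M_p=\EE_pg$ and $A_p=\Cov_p(g)+I/\ell$. We show that $\Psi_p=\Psi(M_p,A_p)$ is nearly a martingale. For $a,b\in\RR^m$, define vectors in $\RR^n$ by
\begin{align*}
H(a)&=\EE_p\big[\ip a{g-M_p}(X-\EE_pX)\big],\\
T(a,b)&=\EE_p\big[\ip a{g-M_p}\ip b{g-M_p}(X-\EE_pX)\big].
\end{align*}
Applying~\eqref{eq:filter} to the $g_i$ and their products gives
\[
d\ip a{M_p}=\ip{H(a)}{dB_p},\qquad d(a^TA_pb)=\ip{T(a,b)}{dB_p}-\ip{H(a)}{H(b)}\,dp .
\]
Suppose $a^TA_pa\leq1$. Then $\ip ag$ has variance at most one and $\|a\|^2\leq\ell$, so $\|a\|_1\leq\sqrt K$. By Cauchy--Schwarz and~\eqref{eq:conc}, $\|H(a)\|\leq Cp^{-1/2}$. If also $b^TA_pb\leq1$, then Lemma~\ref{lem:third} applied to $(a\pm b)/2$ gives $\|T(a,b)\|\leq Cc\sqrt Kp^{-3/2}$.

The heat equation reads $\nabla_A\Psi=\frac12\nabla_M^2\Psi$. In It\^o's formula for $\Psi_p$, the drift of $A_p$ therefore cancels the quadratic variation of $M_p$. The remaining drift is
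\[
\tfrac12\ip{\nabla^3_M\Psi}{\cT_3}+\tfrac18\ip{\nabla^4_M\Psi}{\cT_4},
\]
where $\cT_3(a,b,b')=\ip{H(a)}{T(b,b')}$ and $\cT_4(a,a',b,b')=\ip{T(a,a')}{T(b,b')}$. By Lemma~\ref{lem:derivatives} and $cK^2\leq1$, its absolute value is at most
\[
C\big(cK^2p^{-2}+c^2K^3p^{-3}\big)\Psi_p\leq CcK^2p^{-2}\,\Psi_p .
\]
Both $\Psi_p$ and its drift are bounded, so its local martingale part is a martingale. Taking expectations and integrating yields $|\log\EE\Psi_p-\log\Psi(M,A)|\leq CcK^2$ for all $p\geq p_0$.

Lastly, $\EE\|M_p-g(X)\|^2=\EE\operatorname{tr}\Cov_p(g)\leq Cm\rho^2/p$. Hence $(M_p,A_p)\to(g(X),I/\ell)$ in probability. Since $\Psi$ is bounded and continuous on $\{A\succ0\}$, we conclude that $\EE\Psi_p\to\EE\psi(F)$. \qed

\subsubsection{Proof of Corollary~\ref{cor:estimate}}
Let $F,M,A$ be as in Theorem~\ref{thm:clt}, with $X\sim\nu_{p,y}$. Since $\EE\|Z\|_\infty\leq\sqrt{2\log(2m)}\leq\sqrt\ell$, Jensen's inequality and~\eqref{eq:conc} place both numbers $\EE e^{\pm2\|Z\|_\infty/\sqrt\ell}$ in $[1/C,C]$. By regularity, $r(p,y)$ is within a constant factor of $\EE\psi(F)$, and hence of $\Psi(M,A)$.

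Next we bound fourth moments. Let $u=\ip a{F-M}$ with $a^TAa=1$. Apply Theorem~\ref{thm:clt} to the function $e^{-K}u^4$, clipped to $[e^{-K},1]$. This gives $\EE\min\{u^4,e^K\}\leq C$. By~\eqref{eq:conc} and~\eqref{eq:A}, the remainder satisfies
\[
\EE\big[u^4\mathbf 1_{\{u^4>e^K\}}\big]\leq e^{-K}\EE u^8\leq Ce^{-K}\rho^8K^4\leq C .
\]
Thus $\EE u^4\leq C$, and so $\EE\|A^{-1/2}(F-M)\|^4\leq Cm^2$.

Take $k$ independent copies of $A^{-1/2}(F-M)$. Their average has mean square norm $m/k$. Their empirical second moment matrix has mean square Frobenius distance at most $Cm^2/k$ from $I$. For $k=\lceil CK^4\rceil$, Markov's inequality therefore shows that, with probability at least $3/4$, the sample mean and covariance of $F$ satisfy
\[
|\hat M-M|_A\leq\frac1{2K},\qquad|\hat A-A|_A\leq\frac1{2K}.
\]
Along the segment from $(M,A)$ to $(\hat M,\hat A)$, the covariance stays above $A/2$. Lemma~\ref{lem:derivatives} with $j=1,2$ and the heat equation then show that $\log\Psi$ changes by at most $C$. Let $\hat r$ be the median of $O(\log(1/\delta))$ independent copies of $\Psi(\hat M,\hat A)$. \qed

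\section{Sampling Methods for Convex-Composite Potentials}\label{sec:methods}

Fix a known nonempty compact convex set $\Lambda\subseteq\{\lambda\in\RR^m\mid\|\lambda\|_1\leq1\}$, with support function $\Phi$. The simplex gives finite maxima. After rescaling, other choices give norms of nonlinear residuals, sums of hinge terms, and largest eigenvalues of smooth matrix maps.

\begin{theorem}\label{thm:main}
Let $h_1,\dots,h_m$ be $L$-smooth, and let $\pi\propto e^{-\Phi(h)}$ satisfy $\mathrm{LSI}(\mu)$. Put $\kappa=1+L/\mu$. Suppose we are given $L$, $\mu$, and a number $b\geq1$ with
\[
|h_i(0)|\leq b,\qquad\|\nabla h_i(0)\|\leq b\sqrt L,\qquad\EE_\pi\|X\|\leq b/\sqrt L .
\]
Then $\pi$ can be sampled within $\epsilon$ using at most
\[
N=O\big(\kappa\,m^8\log^{16}(mn\kappa b/\epsilon)\big)
\]
standard draws and $N$ rounds. If a sampler of cost $Q$ performs the draws, the same accuracy is reached in $\tO(N\,Q(n,\epsilon/N))$ rounds in expectation. Up to translation and scaling, every potential passed to that sampler is $\ip\lambda h$ plus a quadratic, for some $\lambda\in\Lambda$.
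\end{theorem}

The method repeatedly solves local problems of the form
\begin{equation}\label{eq:local}
\pi_{\rm loc}(dx)\ \propto\ \exp\big(-\tfrac12\|x\|^2-\Phi(g(x))\big)\,dx,\qquad|g_i(0)|\leq\rho_0,\quad\|\nabla g_i(0)\|\leq\rho_0,
\end{equation}
where $\rho_0\geq1$ and each $g_i$ is $c$-smooth with $c\leq1/3$. For $\lambda\in\Lambda$, let $\nu^\lambda$ denote the measure $\nu_{1,0}$ with $W=\ip\lambda g$. This is the Lagrangian law, and
\[
\pi_{\rm loc}\ \propto\ w_\lambda(g)\,\nu^\lambda,\qquad w_\lambda(s)=e^{\ip\lambda s-\Phi(s)}\leq1 .
\]
We first find a multiplier for which rejection would succeed with probability $e^{-\tO(m)}$.

\begin{proposition}\label{prop:multiplier}
Consider~\eqref{eq:local} and let $\ell_0=\log(2mn\rho_0/\delta)$. With $O(m\ell_0)$ standard draws and rounds, one can find $\lambda\in\Lambda$ such that $\EE_{\nu^\lambda}w_\lambda(g)\geq e^{-Cm\ell_0}$ with probability at least $1-\delta$.
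\end{proposition}

We then replace rejection by a procedure whose cost is polynomial in the logarithm of that probability. It requires no convexity of the weight.

\begin{proposition}\label{prop:reweight}
Assume~\eqref{eq:A} with $\ell\geq C\log(2m\rho/\delta)$ for a sufficiently large $C$, and let $\psi$ be regular. The law proportional to $\psi(g)\,\nu_{1,0}$ can be sampled within $\delta$ using $O(m^6\ell^{13})$ standard draws and rounds.
\end{proposition}

Together these solve the local problem.

\begin{proposition}\label{prop:local}
There is a universal $C_1$ with the following property. If $\ell\geq C_1\log(2mn\rho_0/\delta)$ and $c=1/(C_1m^2\ell^2)$, then~\eqref{eq:local} can be sampled within $\delta$ using $O(m^6\ell^{13})$ standard draws and rounds.
\end{proposition}

\subsection{Proofs of the Sampling Guarantees}

By~\eqref{eq:conc}, \eqref{eq:mode} and smoothness, problem~\eqref{eq:local} satisfies, for all $\lambda\in\Lambda$ and $t\geq0$,
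\begin{equation}\label{eq:tail}
\nu^\lambda\big(\|X\|>2\rho_0+\sqrt{2n}+t\big)\leq e^{-t^2/4},\qquad\|g(x)\|_\infty\leq(\rho_0+\|x\|)^2 .
\end{equation}

\subsubsection{Proof of Proposition~\ref{prop:multiplier}}
Define
\[
\cZ(\lambda)=\int e^{-\|x\|^2/2-\ip\lambda{g(x)}}dx,\qquad P(s)=\int e^{-\|x\|^2/2-\Phi(g(x)-s)}dx .
\]
Then $\EE_{\nu^\lambda}w_\lambda(g)=P(0)/\cZ(\lambda)$, and $\log\cZ$ is convex.

\medskip
\noindent{\bf A good multiplier exists.}
For each $\lambda\in\Lambda$, the function $\frac12\|x\|^2+\ip\lambda{g(x)-s}$ is jointly convex in $(x,s)$, and so is its maximum over $\lambda$. Marginals of log-concave functions are log-concave~\cite{Prekopa}, so $\log P$ is concave. Subadditivity of $\Phi$ gives $\log P(s)\leq\log P(0)+\Phi(s)$. Separating this concave function from its convex majorant gives a vector $\lambda^*$ with
\[
\log P(s)\leq\log P(0)+\ip{\lambda^*}s\leq\log P(0)+\Phi(s)\qquad\text{for all }s .
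\]
The second inequality shows that $\lambda^*\in\Lambda$. Wherever $\|g(x)-s\|_\infty\leq1$, we have
\[
-\ip{\lambda^*}{g(x)}\leq2-\ip{\lambda^*}s-\Phi(g(x)-s).
\]
Therefore
\[
\nu^{\lambda^*}\big(\|g-s\|_\infty\leq1\big)\leq\frac{e^{2-\ip{\lambda^*}s}P(s)}{\cZ(\lambda^*)}\leq\frac{e^2P(0)}{\cZ(\lambda^*)} .
\]
By~\eqref{eq:tail}, at most $(Cn\rho_0^2)^m$ such cubes cover half of the law of $g$. Hence $\cZ(\lambda^*)\leq e^{Cm\ell_0}P(0)$.

\medskip
\noindent{\bf Finding a comparable multiplier.}
There is nothing to do if $\Lambda$ is a point. Otherwise, set $\rho_1=(Cmn\rho_0/\delta)^2$ and $J=\lceil3m\log(3\rho_1)\rceil+1$. Start from $\Lambda_1=\Lambda$. For $j=1,\dots,J$, let $\lambda_j$ be the centroid of $\Lambda_j$, draw $X_j\sim\nu^{\lambda_j}$, and set
\[
s_j=g(X_j),\qquad\Lambda_{j+1}=\{\lambda\in\Lambda_j\mid\ip{s_j}{\lambda-\lambda_j}\geq0\}.
\]
Conditionally on the past, $\EE e^{-\ip{s_j}{\lambda^*-\lambda_j}}=\cZ(\lambda^*)/\cZ(\lambda_j)$. By Markov's inequality and~\eqref{eq:tail}, with probability at least $1-\delta$ every $j$ satisfies
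\begin{equation}\label{eq:cuts}
\log\cZ(\lambda_j)\leq\log\cZ(\lambda^*)+\ip{s_j}{\lambda^*-\lambda_j}+\log(2J/\delta),\qquad\|s_j\|_\infty\leq\rho_1 .
\end{equation}

On this event, suppose that some $\lambda'\in\Lambda$ had $\ip{s_j}{\lambda'-\lambda_j}>1$ for all $j$. Then every cut is proper. By Gr\"unbaum's theorem~\cite{Grunbaum}, each cut multiplies the volume, measured in the affine hull of $\Lambda$, by at most $1-1/e<e^{-1/3}$. Yet $\Lambda_{J+1}$ would contain $(1-t)\lambda'+t\Lambda$ for $t=1/(3\rho_1)$. This forces $t^m\leq e^{-J/3}$, contrary to the choice of $J$.

No such $\lambda'$ exists, so the minimax theorem provides convex weights $q_j$, determined by the observed data, with $\sum_jq_j\ip{s_j}{\lambda-\lambda_j}\leq1$ for all $\lambda\in\Lambda$. Return $\bar\lambda=\sum_jq_j\lambda_j$. Averaging~\eqref{eq:cuts} and using convexity gives
\[
\log\cZ(\bar\lambda)\leq\log\cZ(\lambda^*)+1+\log(2J/\delta)\leq\log P(0)+Cm\ell_0 ,
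\]
as required. \qed

\subsubsection{Proof of Proposition~\ref{prop:reweight}}

\noindent{\bf A slowly varying martingale.}
Along the localization, \eqref{eq:filter} gives $dr=r\ip v{dB_p}$ for $r=r(p,Y_p)$. Here $v$ is the change in the mean of $\nu_{p,Y_p}$ caused by reweighting it by $\psi(g)$. The reweighted law has relative entropy at most $K$, so $\|v\|^2\leq4K/p$ by~\eqref{eq:conc}. Applying It\^o's formula to the bounded process $r^\ell$ gives
\begin{equation}\label{eq:slow}
\EE\big[(r(p',Y_{p'})/r(p,Y_p))^\ell\mid Y_p\big]\leq(p'/p)^{2\ell^2K}.
\end{equation}
Moreover, $\log\psi(g)$ is $2\rho$-Lipschitz, so Jensen's inequality and~\eqref{eq:conc} give
\begin{equation}\label{eq:last}
\EE_{\nu_{p,y}}\big[(\psi(g(X))/r(p,y))^\ell\big]\leq e^{4\ell^2\rho^2/p}.
\end{equation}

Let $p_j=e^{j/(\ell K)}$, and let $J=O(m\ell^3)$ be the least index with $p_{J-1}\geq2\ell\rho^2$. Start the localization at $(1,0)$, and consider the Markov chain with $\xi_j=Y_{p_j}$ for $j<J$ and $\xi_J=X$. Each transition costs one standard draw. Put $r_j=r(p_j,\cdot)$ for $j<J$ and $r_J=\psi\circ g$. From any state, the ratio $r_{j+1}(\xi_{j+1})/r_j(\xi_j)$ has mean one. By~\eqref{eq:slow} and~\eqref{eq:last}, its $L^\ell$ norm is at most $e^2$.

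\medskip
\noindent{\bf The particle system.}
For now, suppose that every estimate from Corollary~\ref{cor:estimate} is within a factor $C_0$ of the truth. Let $C_2=e^2C_0^2$ and $k=\lceil2C_2^2\ell J\rceil$. We build finitely supported random measures $\Pi_0,\dots,\Pi_J$, starting from the unit mass at $0$.

Given $\Pi_j=\sum_ia_i\delta_{z_i}$, estimate each $r_j(z_i)$ by $\hat r_i$ and put $G=\sum_ia_i\hat r_i$. Generate the $k$ atoms of $\Pi_{j+1}$ independently as follows:
\begin{enumerate}
\item Select an index $i$ with probability $a_i\hat r_i/G$.
\item Run one transition of the chain from $z_i$, obtaining a point $z'$.
\item Give $z'$ the mass $G/(k\hat r_i)$.
\end{enumerate}
Conditionally on the past and on the estimates, the mean of $\Pi_{j+1}$ is the image of $\Pi_j$ under the transition kernel. By induction, $\EE\Pi_J=\nu_{1,0}$.

Let $\Gamma_j=\int r_j\,d\Pi_j$. Under the same conditioning, $\Gamma_{j+1}/\Gamma_j$ is an average of $k$ independent copies of
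\[
\frac G{\Gamma_j}\cdot\frac{r_j(z_i)}{\hat r_i}\cdot\frac{r_{j+1}(z')}{r_j(z_i)} .
\]
This variable has mean one and $L^\ell$ norm at most $C_2$. By~\eqref{eq:rio}, the average has squared $L^\ell$ norm at most $1+4\ell C_2^2/k\leq e^{2/J}$. Iterating over $j$ gives
\begin{equation}\label{eq:Gamma}
\|\Gamma_J\|_{L^\ell}\leq e\,\Gamma_0,\qquad\Gamma_0=r(1,0).
\end{equation}
In particular, the factors $C_0$ do not accumulate from one level to the next.

\medskip
\noindent{\bf Rejection.}
Before running the system, compute one estimate $\hat r$ of $\Gamma_0$ and put $t=e^2C_0\hat r\in[e^2\Gamma_0,C_2\Gamma_0]$. The number $\Gamma_J$ is known exactly, because $r_J=\psi\circ g$. Accept a run with probability $\min\{1,\Gamma_J/t\}$. On acceptance, return the atom $z_i$ of $\Pi_J$ with probability $a_i\psi(g(z_i))/\Gamma_J$.

Without the minimum, the resulting measure would be $\psi(g)\,\EE\Pi_J/t$. This equals the target law times $\Gamma_0/t\geq1/C_2$. By~\eqref{eq:Gamma}, taking the minimum removes a mass of
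\[
\EE(\Gamma_J/t-1)_+\leq\EE(\Gamma_J/t)^\ell\leq e^{-\ell}.
\]
So a run is accepted with probability at least $1/(2C_2)$, and an accepted point is within $Ce^{-\ell}$ of the target. Among $O(\ell)$ runs, one is accepted except with probability $e^{-\ell}$.

In all, we use $O(\ell Jk)=O(m^2\ell^8)$ estimates, which is at most $e^\ell$ by the lower bound on $\ell$. Compute each with failure probability $e^{-2\ell}$, at a cost of $O(m^4\ell^5)$. The analysis above applies to the idealized method that clips every estimate into its promised interval. The actual method agrees with it except with probability $e^{-\ell}$. The total error is $Ce^{-\ell}\leq\delta$ and the total cost is $O(m^6\ell^{13})$. \qed

\subsubsection{Proof of Proposition~\ref{prop:local}}
Let $K=m\ell$. For large $C_1$, Proposition~\ref{prop:multiplier} finds $\lambda$ with $\EE_{\nu^\lambda}w_\lambda(g)\geq e^{-K/2}$, except with probability $\delta/3$. Put $W=\ip\lambda g$ and $\psi=\max\{w_\lambda,e^{-K}\}$. This $\psi$ is regular.

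To make the statistics Lipschitz, we cut them off far from the origin, leaving $W$ unchanged. Fix a smooth $\chi\colon[0,\infty)\to[0,1]$ equal to one on $[0,1]$ and zero on $[2,\infty)$. Let $\varrho=n\rho_0/c$ and $\tilde g(x)=\chi(\|x\|/\varrho)\,g(x)$. On $B(0,2\varrho)$ we have $\|\nabla g_i\|\leq3c\varrho$ and $|g_i|\leq7c\varrho^2$. The cutoff has gradient at most $C/\varrho$ and Hessian at most $C/\varrho^2$. Hence each $\tilde g_i$ is $Cc$-smooth and $Cn\rho_0$-Lipschitz.

For large $C_1$, the pair $(W,\tilde g)$ thus satisfies~\eqref{eq:A} with smoothness constant $K^{-2}$. Proposition~\ref{prop:reweight} samples the law proportional to $\psi(\tilde g)\nu^\lambda$ within $\delta/3$. By~\eqref{eq:tail}, $\nu^\lambda(\|X\|>\varrho)\leq e^{-K}$, so
\[
\EE_{\nu^\lambda}|\psi(\tilde g)-w_\lambda(g)|\leq2e^{-K}.
\]
After normalization, this law is within $2e^{-K/2}\leq\delta/3$ of $\pi_{\rm loc}$. \qed

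\subsubsection{Proof of Theorem~\ref{thm:main}}
Rescale space so that $L=1$. Let $\ell=C\log(mn\kappa b/\epsilon)$ and $c=1/(C_1m^2\ell^2)$. Starting from $x_0=Z$, the proximal sampler iterates
\[
y_k=x_k+\sqrt c\,Z,\qquad x_{k+1}\ \sim\ \exp\big(-\Phi(h(x))-\tfrac1{2c}\|x-y_k\|^2\big).
\]
Under $\mathrm{LSI}(\mu)$, each iteration divides the relative entropy to $\pi$ by at least $1+\mu c$. This is~\cite[Theorem 3]{CCSW}; see~\cite{KVZ} for its extension to nonsmooth densities.

We have $|\Phi(h(x))|\leq(b+\|x\|)^2$, and half of $\pi$ lies in $B(0,2b)$. Thus $\int e^{-\Phi(h)}\leq2e^{9b^2}(4b)^n$, and the initial relative entropy is at most $Cnb^2$. By Pinsker's inequality, $x_T$ is within $\epsilon/8$ of $\pi$ after $T=\lceil C\kappa\ell/c\rceil$ iterations.

By~\eqref{eq:conc}, every $k$ has $\EE\|y_k\|\leq Cb\sqrt{n\kappa}$. Except with probability $\epsilon/8$, all $T$ of these points have norm at most $b'=CTb\sqrt{n\kappa}/\epsilon$. We abort otherwise. After the substitution $x=y_k+\sqrt c\,z$, each step is an instance of~\eqref{eq:local} with
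\[
g(z)=h(y_k+\sqrt c\,z),\qquad\rho_0=(b+b')^2 .
\]
Apply Proposition~\ref{prop:local} with $\delta=\epsilon/(8T)$. Its hypothesis takes the form $\ell\geq C\log(mn\kappa b\ell/\epsilon)$, which holds once the constant defining $\ell$ is large. The total cost is $O(Tm^6\ell^{13})=O(\kappa m^8\ell^{16})$. Let $N$ be twice this bound.

\medskip
\noindent{\bf Inexact draws.}
A query to the potential of $\nu_{p,y}$ costs one round. It remains to supply the sampler with a point of small gradient. Consider the run with exact draws. By~\eqref{eq:mode} and Markov's inequality, except with probability $\epsilon/8$, every draw is within $e^{C\ell}$ of its mode and every Gaussian vector has norm at most $e^{C\ell}$. The mode of $\nu_{p,y}$ is within $2\rho_0+\|y\|$ of $y$. Since $2-p/p'\leq p'/p$, the transition~\eqref{eq:transition} then satisfies
\[
\|Y_{p'}\|/p'\leq\|Y_p\|/p+e^{C\ell}.
\]
The number of levels and the largest $p$ are at most $e^{C\ell}$. Hence the same bound holds for every center $y$ and for the gradient $\nabla W(y)$ of the potential there.

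From this center, $O(\ell)$ steps of gradient descent reach a point where the rescaled potential has gradient norm at most one. We abort if they do not. Finally, replacing at most $N/2$ exact draws by draws of accuracy $\epsilon/N$ adds at most $\epsilon/2$ to the error. \qed

\section{Applications to Smooth and Strongly Convex Sets}\label{sec:sets}

We return to~\eqref{eq:set-problem}, with the known interior point at the origin. Let $f\colon\RR^n\to\RR$ be $L_f$-smooth and $\mu_f$-strongly convex, allowing $\mu_f=0$. Suppose we know numbers $\Delta$ and $a\in[0,n]$ such that
\begin{equation}\label{eq:f}
\Delta\geq f(0)-\min_Sf,\qquad\text{and either }a=0\text{ or }\max_{x\in S}\ip{\nabla f(x)}x\leq n-a .
\end{equation}
A large value of $a$ forces $\pi$ toward the boundary, where strong convexity of the sets can substitute for that of $f$.

\begin{theorem}\label{thm:sets}
Let each $S_i$ be $\beta$-smooth and $\alpha$-strongly convex, where $\alpha\geq0$, with $B(0,R)\subseteq S_i\subseteq B(0,D)$. Assume~\eqref{eq:f}, that all these constants are known, and that
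\begin{equation}\label{eq:kappa}
\kappa=\frac{L_f+(n+\Delta)L_\gamma}{\mu_f+a\mu_\gamma}<\infty ,
\end{equation}
with $L_\gamma,\mu_\gamma$ as in~\eqref{eq:gauge-constants}. Then~\eqref{eq:set-problem} can be sampled within $\epsilon$ using $N=\tO(\kappa m^8)$ standard draws and rounds. With a sampler of cost $Q$, this takes $\tO(N\,Q(n,\epsilon/N))$ rounds in expectation. If $f$ and the boundaries of the $S_i$ are $C^2$, then $\tO(\kappa m^8n^{1/4})$ rounds suffice in expectation.
\end{theorem}

For the uniform distribution, take $\Delta=0$ and $a=n$, so that $\kappa=L_\gamma/\mu_\gamma$. For a standard Gaussian truncated to sets with $R$, $D$ and $1/\beta$ of order $\sqrt n$, taking $\Delta=a=0$ gives $\kappa=O(1)$.

The factor $Q$ cannot be avoided. Given a standard potential $V$ with $\|\nabla V(0)\|\leq1$, take $f=V$ and let $S$ be the centered ball of radius $C\sqrt{n+\log(1/\epsilon)}$. Then $\kappa\leq3$, and $\pi$ is within $\epsilon$ of the law proportional to $e^{-V}$. Any method for~\eqref{eq:set-problem} therefore performs standard draws.

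For ellipsoids, the draws are Gaussian and the power of $n$ disappears.

\begin{corollary}\label{cor:ellipsoids}
Let $S_i=\{x\mid(x-z_i)^TA_i(x-z_i)\leq1\}$ with known centers $z_i$, where $z_i^TA_iz_i\leq1/2$ and $I\preceq A_i\preceq\kappa I$. The uniform distribution on $\bigcap_iS_i$ can be sampled within $\epsilon$ using $\kappa m^8\,\mathrm{polylog}(mn\kappa/\epsilon)$ matrix-vector products with each $A_i$.
\end{corollary}

\subsection{Proofs of Theorem~\ref{thm:sets} and Corollary~\ref{cor:ellipsoids}}

Both results follow from a reformulation as a finite maximum. Suppose each compact set $S_i=\{G_i\leq0\}$ is described by an $L_G$-smooth, $\mu_G$-strongly convex function, with $\mu_G\geq0$, such that
\begin{equation}\label{eq:G}
G_i\geq-1,\qquad G_i(0)\leq-\tfrac12,\qquad\ip{\nabla G_i(x)}x\leq4\ \text{ whenever }G_i(x)=0 .
\end{equation}

\begin{lemma}\label{lem:envelope}
Assume~\eqref{eq:f} and~\eqref{eq:G}. Let $G=\max_iG_i$ and
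\[
U=f+\max\big\{\tfrac a8G,\ 4(n+\Delta)G\big\}.
\]
Draw $X$ from the law proportional to $e^{-U}$ and accept it with probability $\mathbf 1_S(X)e^{aG(X)/8}$. An accepted point has law~\eqref{eq:set-problem}, and acceptance occurs with probability at least $1/3$.
\end{lemma}
\begin{proof}
On $S$ we have $G\leq0$ and $U=f+aG/8$, which proves the first claim. Let $I(t)=\int_{tS}e^{-f}=t^n\int_Se^{-f(tx)}dx$. We must show that $\int e^{-U}\leq3I(1)$.

For $x\in S$ and $t\geq1$, convexity gives $f(tx)\geq f(x)-(t-1)\Delta$. For $t\leq1$ and $a>0$, integrating~\eqref{eq:f} along the ray gives $f(tx)\geq f(x)+(n-a)\log t$. Thus
\[
I(t)\leq e^{(n+\Delta)(t-1)}I(1)\quad(t\geq1),\qquad I(t)\leq t^aI(1)\quad(t\leq1),
\]
where the second bound is trivial if $a=0$.

Now let $\theta$ lie on the boundary of $S$. Convexity and~\eqref{eq:G} give $G(t\theta)\geq(t-1)/2$ for $t\geq1$, and $G(t\theta)\geq-4(1-t)\geq4\log t$ for $t\leq1$. Integrating by parts,
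\[
\int e^{-U}\leq\int_0^1t^{-a/2}\,dI(t)+\int_1^\infty e^{-2(n+\Delta)(t-1)}\,dI(t)\leq2I(1)+I(1).\qedhere
\]
\end{proof}

The potential $U$ is a maximum of $2m$ functions. Each is $L$-smooth and $\mu$-strongly convex, with
\[
L=L_f+4(n+\Delta)L_G,\qquad\mu=\mu_f+a\mu_G/8 .
\]
We check the remaining hypotheses of Theorem~\ref{thm:main}, normalizing $f(0)=0$. By~\eqref{eq:G} and smoothness, $\|\nabla G_i(0)\|^2\leq2L_G$. Hence $S$ contains the centered ball of radius $1/(4\sqrt L)$. A step of that length along $-\nabla f(0)$ then shows that $\|\nabla f(0)\|\leq4(\Delta+1)\sqrt L$. Together with~\eqref{eq:mode}, these bounds let us take $b$ polynomial in $n$, $1+\Delta$ and $L/\mu$.

Run Theorem~\ref{thm:main} on $U$ a total of $O(\log(1/\epsilon))$ times, each with accuracy $\epsilon/(C\log(1/\epsilon))$, and return the first point accepted in Lemma~\ref{lem:envelope}. This samples~\eqref{eq:set-problem} within $\epsilon$ using $\tO(m^8L/\mu)$ draws and rounds.

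\begin{proof}[Proof of Theorem~\ref{thm:sets}]
Take $G_i=\gamma_{S_i}^2-1$. Homogeneity gives~\eqref{eq:G}, and Proposition~\ref{prop:LG} gives $L_G=2L_\gamma$ and $\mu_G=2\mu_\gamma$. This proves the first two claims.

For the last claim, the squared gauges are $C^2$ away from the origin, and we modify them near it. Fix a smooth convex $\phi\colon\RR\to\RR$ with $\phi(t)=\max\{t,0\}$ for $|t|\geq1/10$. With $q(x)=\frac{\mu_\gamma}2\|x\|^2+\frac15$, set
\[
G_i=q+\phi(\gamma_{S_i}^2-q)-1 .
\]
Near the origin $G_i=q-1$, so $G_i$ is $C^2$. Since $\gamma_{S_i}^2\geq\|x\|^2/D^2\geq\mu_\gamma\|x\|^2$, we have $G_i=\gamma_{S_i}^2-1$ wherever $\gamma_{S_i}^2\geq3/5$. Away from the origin,
\[
\nabla^2G_i=\phi'\,\nabla^2\gamma_{S_i}^2+(1-\phi')\mu_\gamma I+\phi''\,\big(\nabla\gamma_{S_i}^2-\nabla q\big)^{\otimes2}.
\]
The last term vanishes outside $S_i$, and inside it $\|\nabla\gamma_{S_i}^2-\nabla q\|\leq3/R$. Thus $\mu_\gamma I\preceq\nabla^2G_i\preceq CL_\gamma I$. Moreover $S_i=\{G_i\leq0\}$, and~\eqref{eq:G} holds. Every potential passed to the sampler is now $C^2$, so~\eqref{eq:Q} applies.
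\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ellipsoids}]
Take $f=0$, $\Delta=0$, $a=n$ and $G_i(x)=(x-z_i)^TA_i(x-z_i)-1$. On the boundary, $\ip{\nabla G_i(x)}x=2+2(x-z_i)^TA_iz_i\leq4$. So~\eqref{eq:G} holds and $L/\mu=O(\kappa)$.

Every standard draw is Gaussian, with precision matrix $I\preceq P\preceq2I$. Gradient descent finds its mean within $\delta/2$ in logarithmically many steps. Add $\tau(P)Z$ to this point, where $\tau$ is the Taylor polynomial of $t^{-1/2}$ at $3/2$. A degree of $O(\log(n/\delta))$ gives relative error $\delta/(Cn)$ on $[1,2]$, and the output is then within $\delta$ of the required Gaussian. Each draw therefore needs only logarithmically many products with each $A_i$.
\end{proof}

\section{Conclusion}

We showed that well-conditioned sampling under $m$ smooth convex constraints reduces to $\mathrm{poly}(m,\log n)$ unconstrained draws. Squared gauges turn the sets into smooth statistics. On a small enough scale these statistics are Gaussian in relative error, and this lets a particle system reach the feasible region without paying the exponential cost of rejection.

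Two differences from optimization remain. The accelerated method of~\cite{LG} depends on $\sqrt\kappa$, whereas our outer loop is linear in $\kappa$. Its number of rounds is also independent of $m$, whereas ours grows as $m^8$. We do not know whether polylogarithmic dependence on $m$ is possible while keeping the unconstrained dependence on $n$.

\end{document}
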